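# Noise-Free Sensor Placement with the Gaussian Kernel in the Plane: Universality and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors for a Gaussian process (GP) are often placed by maximizing the mutual information between the selected and the unselected locations. When this objective is monotone, the greedy algorithm achieves a fraction $1-1/e$ of the optimum. One might expect an approximation scheme once the locations lie in the plane and the kernel decays quickly. We show that none exists, unless P = NP, for the isotropic Gaussian kernel with arbitrary locations of interest and zero or exponentially small noise. The reason is a universality theorem. On any finite planar set, every covariance matrix dominated by the prior is, to any accuracy, the posterior covariance given one tiny, distant cluster of noise-free observations. The cluster can be computed in time polynomial in the input length, the diameter of the set and the inverse accuracy. Planar placement therefore simulates every objective $\frac12\log\det(I+Q_{AA})$ with $Q\succeq0$ of polynomially bounded norm. If some sensors are already deployed, the gain from adding more simulates the mutual information of every polynomially conditioned Gaussian vector, and the greedy guarantee for monotone gains is tight. We also show that the universality theorem fails on the line, and that with polynomially many observations it requires exponentially small noise.

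**Keywords:** Gaussian processes, sensor placement, mutual information, hardness of approximation, screening effect

## 1. Introduction

When a spatial field is modeled as a GP, a natural way to place $k$ sensors is to maximize the information they carry about all remaining locations (Caselton and Zidek, 1984). Krause, Singh and Guestrin (2008) proved that this problem is NP-complete. They also showed that the greedy algorithm is essentially within a factor $1-1/e$ of the optimum whenever the objective is approximately monotone.

Their reduction writes a graph directly into the covariance matrix. A spatial model seems to leave no room for this: the kernel is fixed, and only points in the plane can be chosen. Planar problems with short-range interactions typically have approximation schemes, obtained by cutting the plane into cells and treating the cells separately (Hochbaum and Maass, 1985). For the Gaussian kernel in particular, Sharma et al. (2015) give conditions under which the greedy algorithm is nearly optimal. Can $1-1/e$ be improved to $1-\varepsilon$ on every planar instance with this kernel?

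In the noise-free model, which is standard for computer experiments, we show that it cannot. In our instances the candidate locations are equally spaced on a line, so far apart that they are almost independent. The other locations of interest lie in a tiny disc, far from all candidates. The arrangement of points inside this disc can encode an arbitrary graph on the candidates.

Our main contributions, all for the Gaussian kernel, are:

- We determine the closure of the set of noise-free posterior covariances on a finite planar set. It consists of all matrices between zero and the prior.
- We reduce log-determinant maximization, for polynomially bounded matrices with eigenvalues at least one, to planar placement with arbitrarily small additive error. Planar placement is thus NP-hard to approximate within some constant, even when its objective is monotone.
- We embed every polynomially conditioned instance of Krause et al. (2008) into the problem of extending an existing planar network. For that problem, the greedy factor $1-1/e$ for monotone gains is tight, and exceeding $16/17$ for nonnegative gains is NP-hard.
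- We show that these results tolerate exponentially small noise. Conversely, posterior covariances given any $N$ observations with noise variance $\sigma^2$ decay exponentially on the length scale $\sqrt{\log(2+N/\sigma^2)}$.

Section 2 fixes notation, and Section 3 presents the universality theorem. Section 4 derives the lower bounds, and Section 5 examines the assumptions. Section 6 discusses related work. Proofs are in Appendix A.

## 2. Gaussian Processes and Mutual Information

We consider the GP on $\mathbb R^2$ with kernel $\mathcal K(u,v)=\exp(-|u-v|^2/2)$. Observations are noise-free until Section 5. For finite sets $S$ and $U$, the prior covariance on $S$ is $K_{SS}$, and the posterior covariance is
$$K_{S|U}=K_{SS}-K_{SU}K_{UU}^{-1}K_{US}.$$
Matrix norms are operator norms, and logarithms are natural.

A *planar placement instance* consists of a budget $k$ and two disjoint finite subsets of $\mathbb Q^2$: the candidates $S$, and further locations of interest $U$ where no sensor can be placed. With $V=S\cup U$, the task is to maximize $\mathrm{MI}(A)=H(A)-H(A\mid V\setminus A)$ over $A\subseteq S$ with $|A|=k$, where $H$ denotes entropy. The conditional precision matrix of $A$ given $V\setminus A$ is a principal submatrix of $K_{S|U}^{-1}$, so
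$$\mathrm{MI}(A)=\tfrac12\log\det K_{AA}+\tfrac12\log\det\big(K_{S|U}^{-1}\big)_{AA}.\tag{1}$$

We use the standard feature space of the kernel (Bargmann, 1961). Let $\mathcal F$ be the Hilbert space of real power series in $z=(x,y)$ with orthonormal basis $e_{i,j}=x^iy^j/\sqrt{i!\,j!}$. The vectors $\varphi_u=\exp(u\cdot z-|u|^2/2)$ satisfy $\langle\varphi_u,\varphi_v\rangle=\mathcal K(u,v)$.

Write $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $\Pi_U$ for the projection onto $\mathrm{span}\{\varphi_u:u\in U\}$. If $\Phi:\mathbb R^S\to\mathcal F$ has columns $\varphi_s$, then
$$K_{S|U}=\Phi^*(I-\Pi_U)\Phi,\qquad \|\Phi\|^2\le|S|.\tag{2}$$
Differentiation acts by
$$\partial_xe_{i,j}=\sqrt i\,e_{i-1,j},\qquad \partial_ye_{i,j}=\sqrt j\,e_{i,j-1}.\tag{3}$$

## 3. Prescribing the Posterior Covariance

Every posterior covariance satisfies $0\preceq K_{S|U}\preceq K_{SS}$. Our main result is that, up to closure, there is no other restriction.

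**Theorem 1** *Let $S\subset\mathbb R^2$ consist of $n$ points and have diameter at most $\rho$. Let $0\preceq\Sigma\preceq K_{SS}$, $\varepsilon\in(0,1)$ and $L\ge1$. There is a finite set $U$, contained in a disc of radius $\varepsilon$ at distance at least $L$ from $S$, such that*
$$\|K_{S|U}-\Sigma\|\le\varepsilon .$$
*The size of $U$ and its distance from $S$ are bounded by a polynomial in $n,\rho,L,1/\varepsilon$. For rational data, such a set $U\subset\mathbb Q^2$ can be computed in time polynomial in these quantities and the input length.*

The proof first identifies a class of subspaces that clusters can observe, and then designs a suitable member of that class.

### 3.1 What a Cluster Can Observe

Call a finite-dimensional space of real polynomials *invariant* if it is closed under $\partial_x$ and $\partial_y$. The following lemma is an effective version, in the norm of $\mathcal F$, of a result of de Boor and Shekhtman (2008).

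**Lemma 2** *Let $W$ be an invariant space of dimension $N$, given by a rational basis, and let $\eta\in(0,1)$ be rational. In polynomial time one can compute a set $U\subset\mathbb Q^2$ of $N$ points, all within distance $\eta$ of the origin, such that $\|\Pi_U-\Pi_W\|\le\eta$.*

### 3.2 Masking Unwanted Derivatives

We would like $W$ to contain a few chosen signal vectors $w$. Invariance forces it to contain all their derivatives too, and these would reveal far more about $S$ than intended.

To prevent this, we add to each signal a *mask* $\mu$ proportional to $e_{p,q}+e_{q,p}$. Here $p$ is much larger, and $q$ is smaller, than the exponents that matter for $S$. The mask and all its derivatives are then nearly orthogonal to the features of $S$.

In $\mu+w$, the mask plays the role of measurement noise. By (3), differentiation amplifies at least one half of the mask much more than it amplifies the signal. The signal is therefore hidden in every derivative, until its exponents have become too small to matter. With two variables, there is room to give each signal its own mask.

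**Lemma 3** *Let $S,\Sigma,\rho,L$ be as in Theorem 1, and let $\eta\in(0,1/3]$. There are a translate of $S$ at distance at least $L+1$ from the origin and an invariant space $W$ with a rational basis such that, for this translate,*
$$\|\Phi^*(I-\Pi_W)\Phi-\Sigma\|\le 11n\eta .$$
*This distance and $\dim W$ are bounded by a polynomial in $n,\rho,L,1/\eta$. For rational data, the translation is rational, and the construction takes time polynomial in these quantities and the input length.*

Theorem 1 follows from Lemmas 2 and 3 and Equation (2), by taking a rational $\eta\in[\varepsilon/(24n),\varepsilon/(12n)]$ and translating back.

## 4. Lower Bounds for Sensor Placement

We now turn posterior covariances into placement objectives.

### 4.1 Placing a New Network

For an $n\times n$ matrix $Q\succeq0$, let $F_Q(A)=\frac12\log\det(I+Q_{AA})$. This is the information gained by observing, with unit noise, the coordinates $A$ of a Gaussian vector with covariance $Q$. It has no geometric structure in general.

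**Theorem 4** *Given a rational $Q\succeq0$, $\varepsilon\in(0,1)$ and $L\ge1$, one can compute a planar instance with $n$ candidates such that*
$$|\mathrm{MI}(A)-F_Q(A)|\le\varepsilon\quad\text{for all }A\subseteq S.$$
*The candidates are equally spaced on a line, and each is at distance at least $L$ from every other point of $V$. The running time is polynomial in the input length, $\|Q\|$, $L$ and $1/\varepsilon$.*

For $k\ge1$, the optimum of $F_Q$ is at least $\frac12\log(1+\|Q\|/n)$. Hence a polynomial-time $\alpha$-approximation for planar placement gives an $(\alpha-o(1))$-approximation for all $F_Q$ with $\|Q\|$ and $1/\|Q\|$ polynomially bounded. Any constant-factor hardness for that problem transfers to the plane without loss. Here is one explicit constant, which we have not optimized.

**Corollary 5** *It is NP-hard to approximate planar placement within a factor $0.9996$, even when $\mathrm{MI}$ is strictly increasing on the subsets of $S$.*

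Krause et al. (2008) obtain approximate monotonicity by assuming a fine grid. Our instances are not grids, but they are exactly monotone, so the greedy guarantee $1-1/e$ applies to them.

### 4.2 Extending an Existing Network

Suppose that sensors already occupy a third set $B$, so that $V=S\cup U\cup B$. The *gain* from adding $A\subseteq S$ is
$$\begin{aligned}\mathrm{Gain}(A)&=\mathrm{MI}(B\cup A)-\mathrm{MI}(B)\\&=H(A\mid B)-H(A\mid U\cup(S\setminus A))\\&=\tfrac12\log\det (K_{S|B})_{AA}+\tfrac12\log\det\big(K_{S|U}^{-1}\big)_{AA}.\end{aligned}\tag{4}$$
Two clusters now control the two determinants separately.

**Theorem 6** *Let $\Sigma$ be a rational positive definite covariance matrix on a finite set $S'\cup U'$, with mutual information objective $\mathrm{MI}_\Sigma$, and let $\varepsilon\in(0,1)$. One can compute disjoint sets $S,U,B\subset\mathbb Q^2$, with $S$ indexed by $S'$, such that*
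$$|\mathrm{Gain}(A)-\mathrm{MI}_\Sigma(A)|\le\varepsilon\quad\text{for all }A\subseteq S.$$
*The running time is polynomial in the input length, the condition number of $\Sigma$, and $1/\varepsilon$.*

For weakly correlated variables, mutual information is close to a multiple of a cut function. This gives two further bounds.

**Corollary 7** *Consider maximizing the gain from $k$ additional sensors in the plane.*

*(a) For every $k\ge2$ and $\varepsilon>0$, there is an instance with strictly increasing gain on which the greedy algorithm achieves at most a fraction $1-(1-1/k)^k+\varepsilon$ of the optimum.*

*(b) For every fixed $\varepsilon>0$, achieving a fraction $16/17+\varepsilon$ is NP-hard, even when all gains are nonnegative.*

Part (a) matches the guarantee of Nemhauser et al. (1978) for every $k$.

## 5. Notes on the Assumptions

In this section, we show that Theorem 1 depends on both the small noise and the second dimension.

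### 5.1 A Note on Measurement Noise

Write $M\approx_\delta M'$ if $(1-\delta)M'\preceq M\preceq(1+\delta)M'$. For positive definite matrices, this relation passes to principal submatrices and Schur complements.

**Proposition 8** *Let $V\subset\mathbb R^2$ have $m$ points with minimum distance $d$, and let $0<\delta\le1/2$. If $E$ is symmetric and*
$$\|E\|\le \frac{\delta}{m\cdot m!\,(1+2/d)^{2m}},$$
*then $K_{VV}+E\approx_\delta K_{VV}$. Replacing $K_{VV}$ by $K_{VV}+E$ changes each value of $\mathrm{MI}$ by at most $2m\delta$.*

Our coordinates have polynomial bit length. All the results above therefore hold with a positive noise variance $2^{-\mathrm{poly}}$. The hardness results also hold when the input is the covariance matrix, rounded to polynomially many bits.

With more noise, distant locations cannot be coupled, however the observations are arranged.

**Theorem 9** *Observe the GP at any $N\ge1$ points, with independent Gaussian noise of variance $\sigma^2>0$. The posterior covariance between any two points $s$ and $t$ is, in absolute value, at most*
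$$8\exp\left(-\frac{|s-t|}{\sqrt{2\log(2+10N/\sigma^2)}}\right).$$
*The same bound holds for the Gaussian kernel in every dimension.*

For example, take two points at distance $r$ and the admissible target $\Sigma$ whose four entries equal $1/3$. Matching it within $1/12$ requires $2+10N/\sigma^2\ge e^{r^2/25}$. Any version of Theorem 1 with polynomially many observations thus needs exponentially small noise.

### 5.2 A Note on One Dimension

On the line, the Gaussian kernel is strictly totally positive: every minor with increasing row and column points is positive (Karlin, 1968). Take three points $s_1,s_2,s_3\notin U$. Their posterior covariances are
$$c_{ij}=\det K_{(U,s_i),(U,s_j)}\,/\det K_{UU}.$$
Sorting rows and columns shows that $c_{ij}$ has sign $\epsilon_i\epsilon_j$, where $\epsilon_i=(-1)^{|\{u\in U:\,u>s_i\}|}$. Hence $c_{12}c_{23}c_{13}>0$. A target with three negative off-diagonal entries cannot be approximated, so Theorem 1 fails on the line.

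### 5.3 A Note on Local Kernels

Krause et al. (2008, Section 5.2) motivate discarding small covariances by an inequality that bounds the variance reduction at $s$ from one more observation $u$ by $\mathcal K(s,u)^2$, for unit prior variances. Summing it over $U$ would give $1-K_{s|U}\le\sum_{u\in U}\mathcal K(s,u)^2$.

This does not hold in general. In Theorem 1 with $n=1$ and $\Sigma=0$, the left side is at least $1-\varepsilon$, while the right side is at most $|U|e^{-L^2}$, which tends to zero as $L$ grows. Our instances do not contradict their final truncation bound, whose error term grows as $\sigma^{-4}$.

## 6. Related Work

### 6.1 Complexity of Information-Based Design

Ko et al. (1995) proved that maximum entropy sampling is NP-hard, and Krause et al. (2008) adapted that reduction to mutual information. The closest inapproximability result that we know is due to Ohsaka (2022, Theorem 3.2). It shows that size-constrained log-determinant maximization is NP-hard within a factor $1+10^{-10^{13}}$, even when all eigenvalues are at least one. These reductions choose the matrix freely. We know of no earlier constant-factor hardness for mutual information placement with a fixed isotropic kernel in fixed dimension.

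On the positive side, Al-Thani and Lee (2021) solve maximum entropy sampling exactly for tridiagonal covariance or precision matrices. Sharma et al. (2015) explain good greedy performance for Gaussian kernels through curvature. Corollary 5 shows that guarantees approaching one need assumptions on the instance beyond the choice of kernel.

### 6.2 Screening and Clustered Observations

Stein (2011) studies when nearby observations screen off distant ones. For the Gaussian kernel, it is known that accumulating observations can drive the variance at distant points to zero (see Yarotsky, 2013). Beck and Guillas (2016) observed that the mutual information criterion is sensitive to clustered grid points, and added a noise term to stabilize it. Theorem 1 shows that a cluster can be made to reveal prescribed linear combinations of distant values, at prescribed accuracies, and essentially nothing else about those values.

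The proof of Theorem 9 uses the exponential conjugation of Combes and Thomas (1973). General decay bounds for inverses of band matrices have a length scale polynomial in the condition number (Demko et al., 1984). The form of the Gaussian kernel makes our scale sublogarithmic in $N/\sigma^2$.

### 6.3 Limits of Interpolation

Invariant polynomial spaces arise as limits of spans of exponentials (de Boor and Ron, 1990), and govern flat limits of Gaussian interpolation (Schaback, 2005). The converse in two variables is treated by de Boor and Shekhtman (2008), using perturbations of commuting matrices that go back to Motzkin and Taussky (1955). Lemma 2 follows this approach and adds the norm and complexity estimates. The masking construction of Lemma 3 is, to our knowledge, new.

## 7. Future Work

Our construction uses the Gaussian kernel through (3). It would be interesting to know which other analytic kernels are universal. The polynomial bounds in Theorem 1 have large degree, and we do not know the smallest possible cluster size. Our hardness results also leave open the cases of regular grids and of $U=\emptyset$.

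## 8. Conclusions

Without noise, the Gaussian kernel in the plane can approximate every posterior covariance allowed by its prior. As a result, mutual information placement for this kernel has no polynomial-time approximation scheme unless P = NP. Low dimension, isotropy and rapid decay are not enough to improve the constant-factor guarantee to $1-\varepsilon$. Such an improvement must use more, such as measurement noise or regularity of the locations of interest.

## Appendix A. Proofs

We use the following fact twice. If $W$ and $W'$ have the same finite dimension and $T:W\to W'$ is linear, then
$$\|Tw-w\|\le\eta\|w\|\ \text{ for all }w\in W\quad\Longrightarrow\quad\|\Pi_W-\Pi_{W'}\|\le\eta.\tag{5}$$
Indeed, the norm on the right is the sine of the largest principal angle. This equals the largest distance from a unit vector of $W$ to $W'$.

**Proof [Lemma 2]** Let $X$ and $Y$ be the restrictions of $\partial_x$ and $\partial_y$ to $W$. They commute and are nilpotent. A polynomial of degree $d$ has nonzero derivatives of every degree from $0$ to $d$, so all degrees in $W$ are below $N$. By (3), $\|X\|,\|Y\|\le\sqrt N$.

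Put $M=\sqrt N+1$ and $\delta=\eta e^{-4M^2}$. We construct a jointly diagonalizable pair $X',Y'$, with small rational eigenvalues, within distance $\delta$ of $X,Y$.

*Step 1: Jordan chains.* Let $F_j$ be the image of $\ker Y^j$ in $W/YW$. Then $\dim F_j-\dim F_{j-1}$ is the number of Jordan blocks of $Y$ of size $j$. The map $\bar X$ induced by $X$ on $W/YW$ is nilpotent and preserves each $F_j$. Refine this flag by the subspaces $\{f\in F_j:\bar X^qf\in F_{j-1}\}$, $q\ge0$. In a basis $\bar g_1,\dots,\bar g_r$ adapted to the refined flag, $\bar X$ is strictly triangular.

Let $m_i$ be the least $j$ with $\bar g_i\in F_j$, and lift $\bar g_i$ to $g_i\in\ker Y^{m_i}$. The vectors $Y^jg_i$ with $0\le j<m_i$ span $W$, since the $\bar g_i$ span $W/YW$ and $Y$ is nilpotent. There are $\sum_im_i=N$ of them, so they form a basis. Define $D(Y^jg_i)=i\,Y^jg_i$. This map commutes with $Y$.

*Step 2: Splitting the space.* Choose a rational $t>0$ with $t\|D\|\le\delta/2$ and $tN\le\eta/2$. Set $X_1=X+tD$. It commutes with $Y$ and induces on $W/YW$ a triangular map with diagonal $t,2t,\dots,rt$.

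Thus $\prod_{i=1}^r(X_1-itI)$ maps $W$ into $YW$. Since it commutes with $Y$, it is nilpotent. It follows that $W$ is the direct sum of the $Y$-invariant spaces $E_i=\ker(X_1-itI)^N$.

The quotient $E_i/YE_i$ is the generalized eigenspace of the induced map for the eigenvalue $it$, so it has dimension one. Therefore $Y$ has a single Jordan block on $E_i$. A map commuting with a single Jordan block is a polynomial in it. So $X_1=p_i(Y)$ on $E_i$, for a rational polynomial $p_i$ of degree below $N$ with $p_i(0)=it$.

*Step 3: Splitting the blocks.* Choose a basis $g,Yg,Y^2g,\dots$ of $E_i$. On $E_i$, define
$$Y'(Y^jg)=Y^{j+1}g+(j+1)\tau\,Y^jg,\qquad X'=p_i(Y').$$
For $\tau>0$, the map $Y'$ has distinct eigenvalues on each $E_i$. Hence $X',Y'$ are jointly diagonalizable, with eigenvalue pairs $(p_i(j\tau),j\tau)$ for $1\le j\le\dim E_i$. Let $U$ be the set of these pairs. Choose a rational $\tau$ so small that $\|X'-X_1\|\le\delta/2$, $\|Y'-Y\|\le\delta$, and $U$ lies within distance $\eta$ of the origin.

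*Step 4: Comparing the spaces.* For $w\in W$, define
$$Tw=\sum_{i,j\ge0}\big(X'^{\,i}Y'^{\,j}w\big)(0)\,\frac{x^iy^j}{i!\,j!}.$$
A joint eigenvector $w$ with eigenvalue pair $u$ is sent to $w(0)e^{u\cdot z}$. So $T$ maps $W$ into the span of the $\varphi_u$, $u\in U$.

By Taylor's formula, the same series with $X,Y$ in place of $X',Y'$ equals $w$. Telescoping gives $\|X'^{\,i}Y'^{\,j}-X^iY^j\|\le\delta(2M)^{i+j}$. Also $|f(0)|\le\|f\|$ for all $f\in\mathcal F$. Therefore
$$\|Tw-w\|^2\le\delta^2\|w\|^2\sum_{i,j}\frac{(4M^2)^{i+j}}{i!\,j!}=\eta^2\|w\|^2 .$$
In particular $T$ is injective, so $U$ has exactly $N$ points, and (5) applies.

*Running time.* Steps 1–3 consist of a constant number of rounds of rational linear algebra: computing powers, kernels and images, extracting bases from spanning lists, and solving linear systems. All bit lengths remain polynomial. The Gram matrix of the given basis is also rational of polynomial bit length, so all the operators involved have norm at most $2^{\mathrm{poly}}$.

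The differences $X'-X_1$, $Y'-Y$ and $p_i(j\tau)-p_i(0)$ are polynomials in $\tau$ of degree at most $N$, with no constant term and coefficients of norm at most $2^{\mathrm{poly}}$. Since $\log(1/\delta)=O(N+\log(1/\eta))$, both $t$ and $\tau$ can be taken to be $2^{-\mathrm{poly}}$. ∎

**Proof [Lemma 3]** Let $h$ be the least integer with $h\ge\max(6\rho,\,6\sqrt n/\eta,\,L)$. Set
$$R=(2n+1)h,\qquad \Delta=2hR,\qquad\theta=\frac{\eta}{n\Delta}.$$
Translate $S$ so that one of its points is $(R,R)$. All its coordinates are then at least $2h\ge L+1$. Number its points $s_0,\dots,s_{n-1}$.

Partition the exponent pairs into blocks, where block $(p,q)$ is $[p\Delta,(p+1)\Delta)\times[q\Delta,(q+1)\Delta)$. Block $(n,n)$ equals $[R^2-hR,\,R^2+hR)^2$. We call it the *signal block*.

*Step 1: Truncating the features.* For $s=(s_x,s_y)\in S$, the numbers $\langle\varphi_s,e_{i,j}\rangle^2$ form the joint distribution of two independent Poisson variables with means $s_x^2$ and $s_y^2$. Each mean is at most $4R^2$ and lies within $3R\rho\le hR/2$ of $R^2$. By Chebyshev's inequality, the part of $\varphi_s$ outside the window
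$$|i-R^2|<hR,\qquad|j-R^2|<hR$$
has squared norm at most $32/h^2$. The Gram matrix $E$ of these $n$ tails therefore satisfies $0\preceq E\preceq\eta^2I$.

Let $\psi_l$ be the part of $\varphi_{s_l}$ inside the window, plus $2\eta\,e_{n\Delta+l,\,n\Delta}$. The added basis vectors lie in the signal block but outside the window. Let $\Psi$ have columns $\psi_l$. Then
$$\|\Psi-\Phi\|\le3\eta,\qquad G:=\Psi^*\Psi=K_{SS}-E+4\eta^2I\succeq\Sigma+3\eta^2I.$$
We may thus define
$$C=\big((\Sigma+\eta^2I)^{-1}-G^{-1}\big)^{1/2},\qquad\|C\|\le1/\eta .$$
Let $\hat w_0,\dots,\hat w_{n-1}$ be the columns of $\Psi C$. They are supported in the signal block and have norm at most $2\sqrt n/\eta$.

*Step 2: The invariant space.* Let $a$ be the least integer with
$$\sqrt{a-n}\ge\frac{5n(n+1)\Delta}{\eta\theta}.$$
In particular $a\ge2n$. The *top blocks* are the signal block and the blocks $(a-l,l)$ and $(l,a-l)$ for $0\le l<n$. No two of them are comparable in the coordinatewise order.

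Let $J$ be the span of the monomials in all other blocks that lie below some top block in this order. Then $J$ is invariant. Any derivative of a monomial in a top block either stays in that block or belongs to $J$.

Put $p_l=(a-l+1)\Delta-1$ and $q_l=(l+1)\Delta-1$, and define the masks
$$\hat\mu_l=(e_{p_l,q_l}+e_{q_l,p_l})/\sqrt2 .$$
The two monomials occupy the upper corners of their blocks. Choose $\gamma_l\in[1,1+\theta/2]$ so that $\mu_l=\gamma_l\hat\mu_l$ has rational coefficients. Choose a rational polynomial $w_l$ supported in the signal block with $\|w_l-\hat w_l\|\le\theta/2$. Then $\|w_l\|\le3n/\eta$. Define
$$W=J+\mathrm{span}\{\partial^\alpha(\mu_l+w_l):0\le l<n,\ \alpha\in\mathbb Z_{\ge0}^2\}.$$
This space is invariant.

Let $\Lambda=\{0,\dots,\Delta-1\}^2$. Derivatives with $\alpha\notin\Lambda$ lie in $J$. For $\alpha\in\Lambda$, the vectors $\partial^\alpha\mu_l$ are nonzero, stay in their top blocks, and have pairwise disjoint supports. Write $w_{l,\alpha}$ for the part of $\partial^\alpha w_l$ in the signal block. A rational basis of $W$ consists of the monomials of $J$ and the $n\Delta^2$ vectors
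$$\partial^\alpha\mu_l+w_{l,\alpha},\qquad 0\le l<n,\ \alpha\in\Lambda.$$

*Step 3: The masks dominate.* Let $\alpha=(i,j)\in\Lambda$ be nonzero, and put $m=\max(i,j)$. If $i\ge j$, consider the monomial $e_{p_l,q_l}$. By (3), each of its $i$ derivatives in $x$ contributes a factor of at least $\sqrt{a-n}$. Each of its $j$ derivatives in $y$ contributes a factor of at least one. If $j>i$, use $e_{q_l,p_l}$ instead. For the signal, each derivative multiplies the norm by at most $\sqrt{(n+1)\Delta}$. Thus
$$\|\partial^\alpha\mu_l\|\ge\frac{(a-n)^{m/2}}{\sqrt2},\qquad\|w_{l,\alpha}\|\le\frac{3n}{\eta}\big((n+1)\Delta\big)^m .$$
By the choice of $a$,
$$\|w_{l,\alpha}\|\le\theta\,\|\partial^\alpha\mu_l\|.\tag{6}$$

Consider the orthogonal direct sum
$$\hat W=J\ \oplus\ \mathrm{span}\{\partial^\alpha\mu_l:0\le l<n,\ \alpha\in\Lambda\setminus\{0\}\}\ \oplus\ \mathrm{span}\{\hat\mu_l+\hat w_l:0\le l<n\}.$$
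It has the same dimension as $W$. Let $T:\hat W\to W$ fix $J$, send $\partial^\alpha\mu_l$ to $\partial^\alpha\mu_l+w_{l,\alpha}$ for $\alpha\neq0$, and send $\hat\mu_l+\hat w_l$ to $\mu_l+w_l$.

Normalize the vectors $\partial^\alpha\mu_l$. The $n\Delta^2$ listed vectors orthogonal to $J$ then have Gram matrix at least $I$. By (6) and the choice of $\mu_l$ and $w_l$, the map $T$ moves each of them by at most $\theta$. Hence $\|Tw-w\|\le\theta\sqrt n\,\Delta\|w\|\le\eta\|w\|$, and (5) gives $\|\Pi_W-\Pi_{\hat W}\|\le\eta$.

*Step 4: The posterior.* Let $Z$ have columns $\hat\mu_l+\hat w_l$. Then $Z^*Z=I+CGC$ and $Z^*\Psi=CG$. The first two summands of $\hat W$ are orthogonal to the signal block. By the Woodbury identity,
$$\Psi^*(I-\Pi_{\hat W})\Psi=G-GC(I+CGC)^{-1}CG=(G^{-1}+C^2)^{-1}=\Sigma+\eta^2I .$$
Replacing $\Psi$ by $\Phi$ changes the left side by at most $3\eta(2\sqrt n+3\eta)\le9n\eta$. Replacing $\hat W$ by $W$ then changes it by at most $n\eta$. The total error is at most $\eta^2+10n\eta\le11n\eta$.

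*Running time.* The integers $h,R,\Delta,a$ are polynomially bounded, and $\dim W\le(a+1)^2\Delta^2$. The eigenvalues of $G$ and $\Sigma+\eta^2I$ lie in $[\eta^2,n+1]$. So $C$ and the $\hat w_l$ can be computed to the required inverse-polynomial accuracy in polynomial time. The factorials needed to pass to monomial coefficients have polynomial bit length. ∎

**Proof [Theorems 4 and 6]** Let $n$ be the number of candidates, and set $\delta=\varepsilon/(2n)$. If $M\approx_\delta M'$ are positive definite of order $n$, corresponding principal log-determinants differ by at most $2n\delta=\varepsilon$. The same holds for their inverses.

Let $S=\{(gi,0):1\le i\le n\}$, where $g$ is the least integer with $g\ge L$ and $ne^{-g^2/2}\le\delta/2$. For Theorem 6, take $L=1$. Then $K_{SS}\approx_{\delta/2}I$.

Suppose that $\Gamma$ is rational and $\beta I\preceq\Gamma\preceq I$ with $\beta>0$. Then $(1-\delta/2)\Gamma\preceq K_{SS}$. Applying Theorem 1 to this target, with accuracy $\beta\delta/2$, gives a cluster $U$ with
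$$K_{S|U}\approx_\delta\Gamma.\tag{7}$$

For Theorem 4, use $\Gamma=(I+Q)^{-1}$ and $\beta=1/(1+\operatorname{tr}Q)$. Equation (1) gives the claim.

For Theorem 6, divide $\Sigma$ by its trace, which does not change $\mathrm{MI}_\Sigma$. If $\Sigma$ has order $m$ and condition number $\kappa$, the eigenvalues of both $\Sigma_{S'S'}$ and $\Sigma_{S'|U'}$ now lie in $[1/(m\kappa),1]$. Use (7) to obtain $B$ with $K_{S|B}\approx_\delta\Sigma_{S'S'}$. Use it again to obtain $U$ with $K_{S|U}\approx_\delta\Sigma_{S'|U'}$, requiring a distance from $S$ large enough that $U$ misses $B$. Now compare (4) with the analogue of (1) for $\Sigma$. ∎

**Proof [Corollary 5]** It is NP-hard to approximate the maximum independent set in graphs of maximum degree three within any factor smaller than $95/94$ (Chlebík and Chlebíková, 2006). Given such a graph with adjacency matrix $E$, apply Theorem 4 with $Q=3I+E\succeq0$ and $\varepsilon=10^{-5}$.

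We first check monotonicity. For $s\notin A$, let $M$ be the principal submatrix of $4I+E$ on $A\cup\{s\}$. Its spectrum lies in $[1,7]$, so $M^{-1}\preceq(8I-M)/7$. Hence
$$F_Q(A\cup\{s\})-F_Q(A)=-\tfrac12\log(M^{-1})_{ss}\ge\tfrac12\log\tfrac74>2\varepsilon ,$$
and $\mathrm{MI}$ is strictly increasing.

Now order any set $A$ of $k$ vertices, and let $b$ count those with an earlier neighbor in $A$. The other $k-b$ vertices form an independent set. Expand $\det(4I+E)_{AA}$ as a product of successive conditional variances. Each factor is at most $4$, and it is at most $4-1/4$ for a vertex with an earlier neighbor. Thus
$$F_Q(A)\le k\log2-\tfrac b2\log\tfrac{16}{15}.$$
An independent set of size $k$ has value exactly $k\log2$.

Run a $0.9996$-approximation for every $k$. When $k$ is the independence number, its output satisfies $F_Q(A)\ge0.9996\,k\log2-2\varepsilon$. This forces $b<0.01k$. We obtain an independent set within a factor $100/99<95/94$ of the optimum. ∎

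**Proof [Corollary 7]** Take a graph with nonnegative weights $w_{uv}$ on the $m$ vertices $S'\cup\{r\}$, and let $U'=\{r\}$. Let $E$ have zero diagonal and off-diagonal entries $\sqrt{w_{uv}}$, and put $\Sigma=I+\tau E$ with $\tau\|E\|\le1/2$. Expanding the log-determinants of $\Sigma$ and its two diagonal blocks to second order gives
$$\mathrm{MI}_\Sigma(A)=\tfrac{\tau^2}{2}\,\mathrm{cut}(A)+O(m\tau^3\|E\|^3).$$
Round $E$ to rationals, choose $\tau$ small, and apply Theorem 6. Then $2\tau^{-2}\mathrm{Gain}$ approximates the cut function uniformly, to any desired accuracy. For polynomially bounded weights and inverse-polynomial accuracy, this takes polynomial time.

(a) We use a form of the classical tight example for the greedy algorithm (Nemhauser et al., 1978). Let $q=1-1/k$ and $S'=\{g_1,\dots,g_k,o_1,\dots,o_k\}$. Join $g_i$ to each $o_j$ with weight $q^{i-1}/k$. Give each $o_j$ a private weight $q^k$ and each $g_i$ a private weight $\varepsilon/2$. Let $f(A)$ be the total weight of the edges meeting $A$, plus the private weights in $A$.

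The function $f$ is strictly increasing. Join each vertex to $r$ with weight equal to its weighted degree plus twice its private weight. The resulting cut function is $2f$.

After $g_1,\dots,g_{i-1}$ are selected, every $o_j$ has increment $q^{i-1}$, and $g_i$ has the unique largest increment $q^{i-1}+\varepsilon/2$. The greedy value is therefore $k(1-q^k+\varepsilon/2)$, while $f(\{o_1,\dots,o_k\})=k$. All comparisons are strict, so they persist in a sufficiently accurate approximation.

(b) Max-Cut with polynomially bounded integer weights is NP-hard to approximate within any constant above $16/17$ (Håstad, 2001). Given such a graph on $n$ vertices, join each vertex to $r$ with weight $n^{-2}$. Every cut changes by at most $1/n$, and every nonempty $A\subseteq S'$ has cut value at least $n^{-2}$. Approximate the cut function within $n^{-3}$. All gains are then nonnegative, and trying every $k$ approximates Max-Cut with an additional loss of $o(1)$. ∎

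**Proof [Proposition 8]** Fix $u\in V$ and translate it to the origin. The polynomial
$$P(z)=\prod_{v\in V\setminus\{u\}}\big(1-z\cdot v/|v|^2\big)$$
equals one at $u$ and vanishes on the rest of $V$. Its degree is below $m$, and the absolute values of its coefficients sum to at most $(1+2/d)^m$. So $\|P\|^2\le m!\,(1+2/d)^{2m}$.

Since $\langle P,\varphi_v\rangle=e^{-|v|^2/2}P(v)$, every real vector $c$ satisfies
$$c_u^2=\Big\langle P,\sum_vc_v\varphi_v\Big\rangle^2\le\|P\|^2\,c^TK_{VV}c .$$
Summing over $u$ shows that the least eigenvalue of $K_{VV}$ is at least $1/(m\cdot m!\,(1+2/d)^{2m})$. This proves the first claim.

A principal log-determinant of order $j$ then changes by at most $2j\delta$. Mutual information is half a signed sum of three of these, with orders adding up to $2m$. ∎

**Proof [Theorem 9]** Let $U$ be the set of observed points, $M=K_{UU}+\sigma^2I$, and
$$\lambda=\big(2\log(2+10N/\sigma^2)\big)^{-1/2}<1.$$
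Choose $v$ with $|v|=\lambda$ and $v\cdot(s-t)=\lambda|s-t|$. Define the tilted kernel
$$\mathcal K^v(a,b)=e^{v\cdot(a-b)}\mathcal K(a,b)=e^{\lambda^2/2}\,\mathcal K(a-v,b).\tag{8}$$
The matrix $M^v=K^v_{UU}+\sigma^2I$ is the conjugate of $M$ by $\mathrm{diag}(e^{v\cdot u})$. The posterior covariance of $s$ and $t$, multiplied by $e^{\lambda|s-t|}$, therefore equals
$$\mathcal K^v(s,t)-K^v_{sU}(M^v)^{-1}K^v_{Ut}.\tag{9}$$

Let $\xi$ be a standard normal vector. For real $c$, put $\hat c(\xi)=\sum_uc_ue^{\mathrm i\,\xi\cdot u}$. Then
$$c^TK_{UU}c=\mathbb E|\hat c(\xi)|^2,\qquad c^TK^v_{UU}c=e^{\lambda^2/2}\,\mathbb E\big[\cos(\xi\cdot v)\,|\hat c(\xi)|^2\big].$$
We have $\cos\omega\ge\frac12-\frac32\mathbf 1\{|\omega|>1\}$ and $|\hat c(\xi)|^2\le N|c|^2$. Moreover,
$$\Pr(|\xi\cdot v|>1)\le2e^{-1/(2\lambda^2)}\le\frac{\sigma^2}{5N}.$$
Since $3\sqrt e/10<1/2$, these bounds give $c^TK^v_{UU}c\ge\frac12c^TK_{UU}c-\frac12\sigma^2|c|^2$. Hence
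$$c^TM^vc\ge\tfrac12\,c^TMc .$$

By (8) and the Cauchy–Schwarz inequality, both $|K^v_{sU}c|$ and $|c^TK^v_{Ut}|$ are at most $\sqrt e\,(c^TMc)^{1/2}$. For $c=(M^v)^{-1}K^v_{Ut}$, we get
$$\tfrac12c^TMc\le c^TK^v_{Ut}\le\sqrt e\,(c^TMc)^{1/2}.$$
Thus $(c^TMc)^{1/2}\le2\sqrt e$, and (9) is at most $\sqrt e+2e<8$ in absolute value. ∎
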